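# Smoothed Convergence of SVRG-Extragradient for Variational Inequalities: Planar Error Bounds and the $1/K^2$ Rate of Increasing Iterate Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, extragradient (EG) iterates averaged with linearly or quadratically increasing weights are often far better than uniform averages. Yet all these schemes have the same $O(1/K)$ guarantee after $K$ iterations. We separate them in a smoothed model: an arbitrary Lipschitz monotone variational inequality on a compact convex set, whose operator is shifted once by a Gaussian vector. For EG and its variance-reduced version SVRG-EG, quadratic averaging has expected gap $O(1/K^2)$. The dimension enters only through the Gaussian width of the feasible set. For deterministic EG at a fixed noise level, we find the exact order of the expected gap on the worst base instance. It is $1/K$ for uniform averaging, $K^{-3/2}$ for the last iterate, $K^{-2}\log K$ for linear averaging and $K^{-2}$ for quadratic averaging. No rule that computes its output from the EG trajectory has a better order. The proof rests on a second, *planar* error-bound constant, whose tail is much lighter than that of the classical one.

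## 1 INTRODUCTION

Let $F$ be a monotone operator on a compact convex set $\mathcal Z\subset\mathbb R^d$. The associated variational inequality (VI) asks for $z^*\in\mathcal Z$ with
$$\langle F(z^*),z-z^*\rangle\ge 0\qquad\text{for all } z\in\mathcal Z. \tag{VI}$$
Convex-concave saddle-point problems have this form. They include equilibrium computation in zero-sum matrix games and extensive-form games.

After $K$ iterations of the extragradient method (EG), one has to decide which point to return. The classical choice is the uniform average of the iterates. An *increasing iterate averaging scheme* (IIAS) instead gives iterate $k$ a weight proportional to $k^q$.

Gao, Kroer and Goldfarb [10] found that linear ($q=1$) and quadratic ($q=2$) weights can beat uniform weights by orders of magnitude, and often beat the last iterate too. Nan, Gao and Kroer [16] observed the same for SVRG-EG, the variance-reduced method of Alacaoglu and Malitsky [1]. Both papers prove that IIAS keeps the $O(1/K)$ rate of uniform averaging. This leaves three questions. Does IIAS have a better rate on a broad class of problems? Why are $q=1$ and $q=2$ enough? Could another way of combining the iterates do better?

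An error bound, which gives linear convergence of the last iterate in [16], does not settle these questions. We construct instances with error-bound constant $O(\kappa)$ on which, after $K=\kappa^2$ iterations of EG, every output rule still has gap $\Omega(1/K)$.

We answer the questions in a smoothed model. An adversary chooses the VI, and its operator is then replaced by $F-b$ with $b\sim\mathcal N(0,\sigma^2I)$. We call $b$ a *tilt*. In a matrix game it attaches a small random cost to each action. The tilt is drawn once, the algorithm is unchanged, and the gap is measured on the tilted problem.

Our main result (Theorem 3) is that EG and SVRG-EG with weights $k^q$, $q>1$, have expected gap $O(1/K^2)$ on every tilted Lipschitz monotone VI. The operator need not be affine and the set need not be polyhedral. For deterministic EG we prove matching lower bounds (Theorem 4). The table gives the exact orders for fixed $\sigma\in(0,1]$. For each $K$ we take the worst base instance with bounded Lipschitz constant and Gaussian width.

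| Output of EG | Expected gap |
|---|---|
| Uniform average | $K^{-1}$ |
| Last iterate | $K^{-3/2}$ |
| Weights $k^q$, $0<q<1$ | $K^{-1-q}$ |
| Linear average | $K^{-2}\log K$ |
| Weights $k^q$, $q>1$ | $K^{-2}$ |
| Best function of the trajectory | $K^{-2}$ |

Thus linear averaging is the critical case, and $q=2$ is the first integer with the optimal order.

The proof distinguishes two causes of slow convergence. The iterates may drift slowly along a line, or they may circle slowly around the solution. The classical error-bound constant $\kappa_1$ covers both, and the classical analysis pays $\kappa_1^2$. We introduce a planar constant $\kappa_2\le\kappa_1$ and show that the convergence time is linear in $\kappa_1$ and quadratic only in $\kappa_2$ (Theorem 1). Under a tilt, $\kappa_1$ has tail $O(1/t)$ while $\kappa_2$ has tail $O(1/t^2)$ (Theorem 2). Both causes therefore delay convergence beyond iteration $K$ with probability $O(1/K)$. When that happens, the average still has gap $O(1/K)$.

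## 2 RELATED WORK

EG is due to Korpelevich [12], and the $O(1/K)$ rate of its uniform average to Nemirovski [17]. Its last iterate has worst-case gap of order $K^{-1/2}$ [9, 11]. Linear and quadratic weights are also standard in regret-based game solvers [8, 22]. Their $O(1/K)$ analysis for first-order methods is in [10], and for SVRG-EG in [16].

Tseng [23] proved linear convergence of EG under error bounds. For SVRG-EG on a sum of $N$ operators, [16] obtains complexity $O((N+NL^2\bar C^2)\log(1/\epsilon))$, where $\bar C$ is an error-bound constant. On sharp primal-dual problems, restarting from the average removes the square on the condition number [5, 13]. Restarts change the trajectory, whereas we ask what can be extracted from the unchanged one.

Smoothed analysis was introduced by Spielman and Teng [19]. The closest smoothed result is that of Anagnostides and Sandholm [4]. They show that entrywise perturbed matrix games have a polynomial error-bound constant with high probability, so that EG converges linearly at a polynomial rate. A tail bound on the classical constant alone does not give our exponents through the classical rate (see Section 6). Random tilts are used for a different, statistical purpose in [6].

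Theorem 2 has qualitative predecessors. Monotone operators are differentiable almost everywhere [14], and the points where their value has dimension at least $j$ form a set of codimension at least $j$ [2]. Our use of an averaged divergence to detect dimension is modeled on the statistical dimension of [3].

In the analysis of the algorithm, the one-step inequality is from [1]. Its sum over an epoch is a version in expectation of the hybrid proximal extragradient inequality of [18]. Comparing a stochastic iteration with a noiseless one started from an earlier iterate is also done in [21].

## 3 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal Z}$ for the projection onto $\mathcal Z$, and $N_{\mathcal Z}$ for the normal cone. The letter $g$ denotes a standard Gaussian vector. The Gaussian width of a compact set $W$ is $\omega(W)=\mathbb E\max_{u\in W}\langle g,u\rangle$. For the simplex in $\mathbb R^n$ it is at most $\sqrt{2\log n}$.

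**Assumption 1.** The set $\mathcal Z$ is compact and convex, with diameter $D>0$ and Gaussian width $\omega$.

**Assumption 2.** The operator $F$ is monotone on $\mathcal Z$.

**Assumption 3.** There is an oracle $F_\xi$ with $\mathbb E F_\xi(z)=F(z)$ and $\mathbb E\|F_\xi(z)-F_\xi(z')\|^2\le L^2\|z-z'\|^2$ on $\mathcal Z$.

In complexity statements, one evaluation of $F$ costs $N\ge2$ evaluations of $F_\xi$.

For a tilt $b$, put $F^b=F-b$ and $T^b=F^b+N_{\mathcal Z}$. The operator $T^b$ is maximal monotone. Its zeros are the solutions of the tilted VI, and by compactness a solution exists for every $b$. A *graph point* is a pair $(z,v)$ with $v\in T^b(z)$. We measure accuracy by
$$\mathrm{Gap}(\hat z)=\max_{z\in\mathcal Z}\langle F^b(z),\hat z-z\rangle .$$
This is nonnegative on $\mathcal Z$, and for bilinear games it is the duality gap.

The letters $C,c$ denote positive constants that may change from line to line. They depend at most on the stepsize parameter $\gamma$ and the exponent $q$. They are large, and we have not optimized them.

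## 4 ALGORITHM

We use loopless SVRG-EG [1] with the usual choice $\alpha=1-p$ of its mixing parameter.

**Algorithm 1 (SVRG-EG).** The inputs are $p\in(0,1]$, $\gamma\in(0,1)$ and $z_0=w_0\in\mathcal Z$. Set $\tau=\gamma\sqrt p/L$. For $k=0,1,\dots$:

1. $\bar z_k=(1-p)z_k+p\,w_k$.
2. $z_{k+1/2}=\Pi_{\mathcal Z}(\bar z_k-\tau F^b(w_k))$.
3. Draw $\xi_k$ and set $\hat F_k=F^b(w_k)+F_{\xi_k}(z_{k+1/2})-F_{\xi_k}(w_k)$.
4. $z_{k+1}=\Pi_{\mathcal Z}(\bar z_k-\tau\hat F_k)$.
5. With probability $p$, *refresh* the snapshot: $w_{k+1}=z_{k+1}$. Otherwise $w_{k+1}=w_k$.

With $p=2/N$, an iteration costs $O(1)$ oracle calls in expectation. With $p=1$ and $F_\xi=F$, this is deterministic EG. For real $q\ge0$, the *$q$-average* is
$$z^K=\frac{\sum_{k=0}^{K-1}(k+1)^q\,z_{k+1/2}}{\sum_{k=0}^{K-1}(k+1)^q}.$$
We use the Lyapunov function of [1],
$$\Phi_k(z)=(1-p)\|z_k-z\|^2+\|w_k-z\|^2 .$$

## 5 LINEAR CONVERGENCE UNDER TWO ERROR BOUNDS

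In this section the tilt $b$ is fixed.

**Definition.** The *classical* and *planar* error-bound constants are
$$\kappa_1(b)=\sup\frac{\|z_1-z^*\|}{\|v_1\|},\qquad \kappa_2(b)=\sup\frac{\min\{\|z_1-z^*\|,\|z_2-z^*\|\}}{\max\{\|v_1\|,\|v_2\|\}} .$$
Both suprema range over solutions $z^*$ and graph points $(z_i,v_i)$ with $z_i\ne z^*$. The second is restricted to pairs for which the angle between $z_1-z^*$ and $z_2-z^*$ lies in $[60^\circ,120^\circ]$. An empty supremum is $0$, and a zero denominator gives $+\infty$.

If $\kappa_1<\infty$, the solution is unique and $\|z-z^*\|\le\kappa_1\|v\|$ at every graph point. Clearly $\kappa_2\le\kappa_1$. The planar constant is large only if near-solutions extend from $z^*$ in two different directions at once.

We first study the proximal point map
$$J=(I+\eta T^b)^{-1},\qquad \eta=\frac{\tau}{p(2-p)} .$$
The algorithm never computes this map.

**Lemma 1.** Let Assumptions 1–3 hold and let $\kappa_1<\infty$. For every integer $n\ge 4+41\kappa_1/\eta+4\kappa_2^2/\eta^2$ and every $x\in\mathcal Z$,
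$$\|J^{2n}x-z^*\|\le\tfrac12\|x-z^*\| .$$

The next lemma transfers any such contraction to SVRG-EG. Let $x_s$ be the snapshot just after the $s$-th refresh, with $x_0=z_0$.

**Lemma 2.** Let Assumptions 1–3 hold and put $\beta=(1-\gamma)/2$. Suppose that $z^*$ is a solution and that $\|J^Hx-z^*\|\le\frac12\|x-z^*\|$ for all $x\in\mathcal Z$. Then
$$\mathbb E\|x_{2H}-z^*\|^2\le(1-\beta^2/64)\,\|x_0-z^*\|^2 .$$

**Theorem 1.** Let Assumptions 1–3 hold and let $\kappa_1(b)<\infty$. Then Algorithm 1 satisfies
$$\mathbb E\,\Phi_k(z^*)\le CD^2e^{-ck/M(b)},\qquad M(b)=\frac1p+\frac{L\kappa_1(b)}{\sqrt p}+L^2\kappa_2(b)^2 .$$

**Proof sketch of Theorem 1.** Suppose a proximal point orbit fails to halve its distance to $z^*$ in $2n$ steps. During the last $n$ steps, its residual is $O(1/(\eta\sqrt n))$ times that distance. If the orbit keeps its direction from $z^*$, then $\kappa_1\gtrsim\eta n$. If it turns, two of its points show that $\kappa_2\gtrsim\eta\sqrt n$. This is Lemma 1.

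If the snapshots make little progress, one of them is nearly fixed by $J$. The later snapshots then stay close to the proximal point orbit started there, and that orbit contracts. This is Lemma 2. Full proofs are in Appendix A.

**Remark.** Unlike the theorem in [16], Theorem 1 needs a unique solution. Under a Gaussian tilt this holds almost surely, by the next theorem.

## 6 ERROR BOUNDS UNDER A RANDOM TILT

A map $R$ is *firmly nonexpansive* if $\|R(y)-R(y')\|^2\le\langle R(y)-R(y'),y-y'\rangle$ for all $y,y'$. Such a map is Lipschitz, so its divergence exists almost everywhere.

**Lemma 3.** Let $W$ be a compact convex set with $0\in W$ and $\varepsilon=\omega(W)\le1$. Let $R:\mathbb R^d\to W$ be firmly nonexpansive. Then, with an absolute constant $C$,
$$\mathbb E\,\big(\operatorname{div}R(g)-j+1\big)_+^2\le C\varepsilon^j\qquad(j=1,2).$$

**Theorem 2.** Let Assumptions 1–3 hold and let $b\sim\mathcal N(0,\sigma^2I)$. Then, with an absolute constant $C$, for all $t>0$,
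$$\mathbb P\big(\kappa_j(b)>t\big)\le C\Big(\frac{\omega}{\sigma t}\Big)^{j}\qquad(j=1,2).$$

**Proof sketch of Theorem 2.** We encode the VI by a firmly nonexpansive map $R$ whose range has Gaussian width of order $\omega/(\sigma t)$. If $\kappa_j(b)>t$, monotonicity forces the average of $\operatorname{div}R$ at some scale to exceed $j-1$ by a constant. By Lemma 3 and a maximal inequality, this is rare. The full proof is in Appendix B.

**Remark.** The tail of $\kappa_1$ cannot be improved. For $F=0$ on $[-1,1]$ we have $\kappa_1(b)\ge2/|b|$. A convergence time of order $\kappa_1^2$ therefore has tail no better than $t^{-1/2}$. It would give only $K^{-3/2}$ in Theorem 3. The case $j=2$ is what yields the optimal exponent.

## 7 INCREASING ITERATE AVERAGING SCHEMES

The analyses in [10, 16] bound the distances of all iterates by one constant. The next lemma keeps track of their decay.

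**Lemma 4.** Let Assumptions 1–3 hold. Fix $b$ and a solution $z^*$, and put $\phi_k=(\mathbb E\Phi_k(z^*))^{1/2}$. Let $0=\lambda_{-1}\le\lambda_0\le\dots\le\lambda_{K-1}$, with $\Lambda=\sum_{k<K}\lambda_k>0$. Then
$$\mathbb E\,\mathrm{Gap}\Big(\frac1\Lambda\sum_{k<K}\lambda_kz_{k+1/2}\Big)\le\frac{CD}{\tau\Lambda}\sum_{k=0}^{K-1}(\lambda_k-\lambda_{k-1})\phi_k .$$

We can now state the main result. From here on, expectations are over both the tilt and the algorithm.

**Theorem 3.** Let Assumptions 1–3 hold and let $b\sim\mathcal N(0,\sigma^2I)$. Put
$$\bar M=\frac1p+\frac{L^2\omega^2}{\sigma^2},\qquad \mu_K=\min\Big\{1,\frac{\bar M}{K}\Big\}.$$
For every $K\ge1$, the $q$-average of Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Gap}(z^K)\le\frac{CLD^2}{\sqrt p\,K}\times\begin{cases}\mu_K^{\,q},&0\le q<1,\\ \mu_K\log(e/\mu_K),&q=1,\\ \mu_K,&q>1.\end{cases}$$

The algorithm does not need to know $\sigma$ or $\omega$.

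**Corollary 1.** In the setting of Theorem 3, take $p=2/N$ and $q=2$. The expected number of oracle calls needed for $\mathbb E\,\mathrm{Gap}(z^K)\le\epsilon$ is
$$O\Big(N+N^{1/4}\Big(\sqrt N+\frac{L\omega}{\sigma}\Big)\sqrt{\frac{LD^2}{\epsilon}}\Big).$$

The worst-case bound for the same output in [16] is of order $\sqrt N LD^2/\epsilon$.

**Corollary 2.** In the setting of Theorem 3, the last iterate of deterministic EG satisfies
$$\mathbb E\,\mathrm{Gap}(z_K)\le CLD^2\mu_K/\sqrt K .$$

The upper bound also covers the entrywise model of [4], including Gaussian random games. Let $P=I-\mathbf 1\mathbf 1^\top/n$.

**Corollary 3.** Let $\tilde A=A+\sigma G\in\mathbb R^{n\times n}$, where $n\ge2$, $A$ is fixed and $G$ has independent standard Gaussian entries. Run EG with stepsize $\gamma/\|P\tilde AP\|_2$ on $\min_x\max_yx^\top\tilde Ay$ over simplices. The quadratic average has expected duality gap at most
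$$C\,\frac{(\|A\|_2+\sigma\sqrt n)^3\,n\log n}{\sigma^2K^2}.$$

The proofs are in Appendix C.

**Remark.** For almost every fixed tilt, the last iterate converges linearly by Theorems 1 and 2. Our ranking concerns the expected gap, to which ill-conditioned tilts contribute at every $K$. It also describes single large instances that consist of many independently tilted copies of one VI. On such a product EG decouples and the gap adds. So for each $K$, the gap per copy converges almost surely to the expected gap as the number of copies grows.

## 8 LOWER BOUNDS

This section concerns deterministic EG with $L=1$ and any fixed stepsize $\tau=\gamma\in(0,1)$. An *output rule* is any measurable, possibly randomized, map into $\mathcal Z$. Its inputs are $b$, the points $z_0,z_{1/2},\dots,z_K$, and the values of $F$ at those points. This includes weights chosen in hindsight and nonlinear extrapolation.

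**Theorem 4.** Let $\sigma\in(0,1]$. The instances below satisfy Assumptions 1–3, with $d\le3$ and with $D$ and $\omega$ bounded by absolute constants.

(a) For every $K$ and every output rule $\hat z$, some instance has
$$\mathbb E\,\mathrm{Gap}(\hat z)\ge \frac cK\min\Big\{1,\frac1{\sigma^2K}\Big\}.$$

(b) For every $K$, some bilinear game on a square has
$$\mathbb E\,\mathrm{Gap}(z_K)\ge\frac c{\sqrt K}\min\Big\{1,\frac1{\sigma^2K}\Big\}.$$

(c) There is one instance on which, for fixed $\sigma$ and $K\to\infty$, the $q$-average has expected gap $\Omega(K^{-1-q})$ if $0\le q<1$, and $\Omega(K^{-2}\log K)$ if $q=1$.

Part (a) matches Theorem 3 for $q>1$, and part (b) matches Corollary 2, in both $K$ and $\sigma$. Part (c) matches Theorem 3 in $K$. Without a tilt, the instances in (a) give the following.

**Proposition 1.** For every $K$ and every output rule, some untilted instance of the same kind has $\kappa_1\le12\sqrt K$ and $\mathbb E\,\mathrm{Gap}(\hat z)\ge1/(2048K)$.

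So on monotone VIs with an error bound, no averaging scheme for EG attains a rate of the form $e^{-cK/(L\kappa_1)}$, the form familiar from restarted methods. The proofs are in Appendix D.

**Remark.** The optimality in (a) is among outputs computed from the EG trajectory, not among all algorithms. The operators in (a) and in Proposition 1 are nonlinear. We do not claim that the dependence of Theorem 3 on $p$ or $\omega$ is optimal.

## REFERENCES

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. COLT, 2022.

[2] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z., 1999.

[3] D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. Information and Inference, 2014.

[4] I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

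[5] D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program., 2023.

[6] F. Areces, J. Duchi and M. Sommers. Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798, 2026.

[7] V. Bogachev. *Gaussian Measures*. AMS, 1998.

[8] N. Brown and T. Sandholm. Solving imperfect-information games via discounted regret minimization. AAAI, 2019.

[9] Y. Cai, A. Oikonomou and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

[10] Y. Gao, C. Kroer and D. Goldfarb. Increasing iterate averaging for solving saddle-point problems. AAAI, 2021.

[11] N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. COLT, 2020.

[12] G. Korpelevich. The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody, 1976.

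[13] H. Lu and J. Yang. Nearly optimal linear convergence of stochastic primal-dual methods for linear programming. arXiv preprint, 2021.

[14] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal., 1976.

[15] G. Minty. Monotone (nonlinear) operators in Hilbert space. Duke Math. J., 1962.

[16] T. Nan, Y. Gao and C. Kroer. Convergence of SVRG-extragradient for variational inequalities: error bounds and increasing iterate averaging. arXiv:2306.01796, 2023.

[17] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[18] M. Solodov and B. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Anal., 1999.

[19] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM, 2004.

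[20] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

[21] R. Tamizholi, S. Chandak and R. Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.

[22] O. Tammelin. Solving large imperfect information games using CFR+. arXiv preprint, 2014.

[23] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. J. Comput. Appl. Math., 1995.

## A LINEAR CONVERGENCE ANALYSIS

Throughout this appendix $b$ is fixed, and $\mathbb E_k$ conditions on everything before iteration $k$. We first record the one-step inequality of [1] in the form we need. Put
$$e_k=p\|z_{k+1/2}-w_k\|^2+\|z_{k+1}-z_{k+1/2}\|^2 .$$

**Lemma 5.** For all $z\in\mathcal Z$,
$$2\tau\langle F^b(z_{k+1/2}),z_{k+1/2}-z\rangle\le\Phi_k(z)-\Phi_{k+1}(z)-r_k+m_k(z). \tag{1}$$
Here $r_k$ does not depend on $z$, the function $m_k$ is affine, and
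$$\mathbb E_kr_k\ge(1-\gamma)\mathbb E_ke_k,\qquad \mathbb E_km_k(z)=0\ \text{ for all }z\in\mathbb R^d,\qquad\mathbb E_k\|\nabla m_k\|^2\le12\,\mathbb E_ke_k .$$

*Proof.* Let $\Delta_k=F_{\xi_k}(z_{k+1/2})-F_{\xi_k}(w_k)$. The two projections give
$$\langle z_{k+1}-\bar z_k+\tau\hat F_k,\,z-z_{k+1}\rangle\ge0,\qquad\langle z_{k+1/2}-\bar z_k+\tau F^b(w_k),\,z_{k+1}-z_{k+1/2}\rangle\ge0 .$$
Add them, expand the inner products into squared norms, and drop the term $-(1-p)\|z_{k+1/2}-z_k\|^2$. This yields
$$2\tau\langle\hat F_k,z_{k+1/2}-z\rangle\le(1-p)\|z_k-z\|^2+p\|w_k-z\|^2-\|z_{k+1}-z\|^2-r_k,$$
where $r_k=e_k+2\tau\langle\Delta_k,z_{k+1}-z_{k+1/2}\rangle$. Young's inequality gives
$$r_k\ge e_k-\frac{\tau^2}{\gamma}\|\Delta_k\|^2-\gamma\|z_{k+1}-z_{k+1/2}\|^2 .$$
Since $\tau^2\mathbb E_k\|\Delta_k\|^2\le\gamma^2p\|z_{k+1/2}-w_k\|^2$, the bound on $\mathbb E_kr_k$ follows.

Inequality (1) now holds with
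$$m_k(z)=\|w_{k+1}-z\|^2-p\|z_{k+1}-z\|^2-(1-p)\|w_k-z\|^2+2\tau\langle\Delta_k-\mathbb E_k\Delta_k,\,z-z_{k+1/2}\rangle .$$
This function is affine and has conditional mean zero. Its gradient is
$$2\big(pz_{k+1}+(1-p)w_k-w_{k+1}\big)+2\tau(\Delta_k-\mathbb E_k\Delta_k).$$
The first term has mean zero given $\xi_k$. Hence
$$\mathbb E_k\|\nabla m_k\|^2\le4p\,\mathbb E_k\|z_{k+1}-w_k\|^2+4p\|z_{k+1/2}-w_k\|^2\le12\,\mathbb E_ke_k.\qquad\square$$

At a solution $z=z^*$, the left side of (1) is nonnegative. Therefore
$$\mathbb E_k\Phi_{k+1}(z^*)\le\Phi_k(z^*)-(1-\gamma)\mathbb E_ke_k. \tag{2}$$

### Proof of Lemma 1

Assume $\rho=\|x-z^*\|>0$. Put $y_s=J^sx$, $a_s=y_s-z^*$ and $v_s=(y_{s-1}-y_s)/\eta$. Then $(y_s,v_s)$ is a graph point for $s\ge1$. For every graph point $(z,v)$, monotonicity gives
$$\|y_s-z\|^2\le\|y_{s-1}-z\|^2-2\eta\langle v,y_s-z\rangle-\eta^2\|v_s\|^2. \tag{3}$$
Taking $(z,v)=(z^*,0)$ shows that $\|a_s\|$ is nonincreasing and that $\sum_s\eta^2\|v_s\|^2\le\rho^2$. Since $J$ is nonexpansive, $\|v_s\|$ is also nonincreasing. Thus
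$$\|a_s-a_{s-1}\|=\eta\|v_s\|\le\rho/\sqrt n\qquad(s\ge n). \tag{4}$$

Suppose that $\|a_{2n}\|>\rho/2$, and let $\hat a=a_n/\|a_n\|$.

*The orbit must turn.* We claim that $\langle a_s,\hat a\rangle\le\rho/4$ for some $s\in(n,2n]$. Put $t=\eta n/41\ge\kappa_1$ and $v=\rho\hat a/(8t)$. Let $z$ solve the VI with tilt $b+v$. Then $(z,v)$ is a graph point, so $\|z-z^*\|\le\rho/8$.

If the claim fails, then $\langle v,y_s-z\rangle\ge\rho^2/(64t)$ for all $s\in(n,2n]$. Summing (3) over these $s$ gives
$$\frac{82}{64}\rho^2=\frac{2\eta n\rho^2}{64t}\le\|y_n-z\|^2\le\frac{81}{64}\rho^2,$$
which is false.

*Turning is impossible.* Take the first such $s$. By (4) and $n\ge4$, we have $|\langle a_s,\hat a\rangle|\le\rho/4$. Both $a_n$ and $a_s$ have norm greater than $\rho/2$, so the angle between them lies in $[60^\circ,120^\circ]$. By (4), the graph points $(y_n,v_n)$ and $(y_s,v_s)$ then give $\kappa_2\ge\eta\sqrt n/2$. This contradicts the choice of $n$. $\square$

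### Proof of Lemma 2

Let $\nu_s$ be the index at which the $s$-th refresh takes effect, so that $z_{\nu_s}=w_{\nu_s}=x_s$. The sequence $(x_s)$ is a Markov chain, and $\Phi_{\nu_s}(y)=(2-p)\|x_s-y\|^2$. Write $\nu=\nu_1$ and define
$$u=p\,\mathbb E\sum_{k<\nu}(z_{k+1/2}-x_0).$$
Since $\mathbb E\nu=1/p$ and $w_k=x_0$ for $k<\nu$, Jensen's inequality gives $\|u\|^2\le\mathbb E\sum_{k<\nu}e_k$.

Let $(y,v)$ be a graph point. Monotonicity gives $\langle F^b(z_{k+1/2}),z_{k+1/2}-y\rangle\ge\langle v,z_{k+1/2}-y\rangle$. Sum (1) with $z=y$ over $k<\nu$ and take expectations. The event $\{k<\nu\}$ is determined before iteration $k$, and the summands have bounded conditional first moments. So the terms $m_k(y)$ contribute zero. After division by $2-p$,
$$\mathbb E\|x_1-y\|^2\le\|x_0-y\|^2-2\eta\langle v,x_0+u-y\rangle-\beta\|u\|^2. \tag{5}$$
The vector $u$ does not depend on $(y,v)$.

We apply (5) three times. Taking $y=Jx_0$ and $\eta v=x_0-Jx_0$ gives
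$$0\le-\|x_0-Jx_0\|^2-2\langle x_0-Jx_0,u\rangle,$$
so $\|x_0-Jx_0\|\le2\|u\|$. Taking $(y,v)=(z^*,0)$ then gives
$$\mathbb E\|x_1-z^*\|^2\le\|x_0-z^*\|^2-\frac\beta4\|x_0-Jx_0\|^2. \tag{6}$$
Finally, for any $y'$, take $y=Jy'$ and $\eta v=y'-y$. We have
$$\|x_0-y\|^2-2\langle y'-y,x_0-y\rangle\le\|x_0-y'\|^2,\qquad -2\langle y'-y,u\rangle-\beta\|u\|^2\le\frac{\|y'-y\|^2}\beta .$$
Hence
$$\mathbb E\|x_1-Jy'\|^2\le\|x_0-y'\|^2+\frac1\beta\|y'-Jy'\|^2. \tag{7}$$
By the Markov property, (6) and (7) hold conditionally at every step of the chain.

Let $\rho=\|x_0-z^*\|$, and suppose the lemma fails. Summing (6) shows that some $j<H$ has
$$\mathbb E\|x_j-Jx_j\|^2\le\frac{\beta\rho^2}{16H}.$$
Apply (7) at step $j+l$ with $y'=J^lx_j$, for $l=0,\dots,H-1$. The step lengths along an orbit of $J$ are nonincreasing, so
$$\mathbb E\|x_{j+H}-J^Hx_j\|^2\le\rho^2/16 .$$
By the hypothesis and (6), we also have $\mathbb E\|J^Hx_j-z^*\|^2\le\rho^2/4$. The triangle inequality in $L^2$ and (6) give
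$$\mathbb E\|x_{2H}-z^*\|^2\le\mathbb E\|x_{j+H}-z^*\|^2\le\tfrac9{16}\rho^2 .$$
This contradicts the failure of the lemma. $\square$

### Proof of Theorem 1

Take $H=2n$, with the smallest $n$ allowed in Lemma 1. Since $\eta\ge\gamma/(2L\sqrt p)$, we have $H/p\le CM(b)$. Lemma 2 and (6) give
$$\mathbb E\|x_s-z^*\|^2\le D^2(1-\beta^2/64)^{\lfloor s/(2H)\rfloor}.$$
Let $s=\lfloor pk/2\rfloor$. The Chernoff bound gives $\mathbb P(\nu_s>k)\le e^{-pk/8}$. By (2), $\Phi_k(z^*)$ is a supermartingale, and it is bounded by $2D^2$. Therefore
$$\mathbb E\Phi_k(z^*)\le\mathbb E\Phi_{\min\{k,\nu_s\}}(z^*)\le2\,\mathbb E\|x_s-z^*\|^2+2D^2e^{-pk/8}\le CD^2e^{-cpk/H}.\qquad\square$$

## B TAIL BOUNDS FOR THE ERROR-BOUND CONSTANTS

All constants in this appendix are absolute. Let $\mathcal N$ be the standard Gaussian measure and $\varphi$ its density. We use three standard facts.

**(G1) Integration by parts [7].** Let $U$ be a locally Lipschitz vector field with polynomially bounded derivative. With $U$ evaluated at $g$,
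$$\mathbb E\langle U,g\rangle=\mathbb E\operatorname{div}U,\qquad\mathbb E\big(\langle U,g\rangle-\operatorname{div}U\big)^2=\mathbb E\|U\|^2+\mathbb E\operatorname{tr}\big((\nabla U)^2\big).$$

**(G2) Concentration [7].** If $h$ is $\ell$-Lipschitz, then $\mathbb P(h(g)>\mathbb Eh(g)+x)\le e^{-x^2/(2\ell^2)}$ for $x>0$.

**(G3) Stein's maximal theorem [20, Ch. III].** Define the Ornstein–Uhlenbeck averages
$$P_sf(y)=\mathbb Ef\big(\sqrt{1-s^2}\,y+sg\big).$$
Then $\|\sup_{0<s<1}|P_sf|\,\|_{L^{4/3}(\mathcal N)}\le C\|f\|_{L^{4/3}(\mathcal N)}$, with $C$ independent of $d$.

For $W$ and $\varepsilon$ as in Lemma 3, put
$$h(y)=\max_{u,u'\in W}\langle u-u',y\rangle,\qquad\ell=\operatorname{diam}W .$$
Then $h$ is $\ell$-Lipschitz and $\mathbb Eh(g)=2\varepsilon$. Since $\mathbb E|\langle u-u',g\rangle|=\sqrt{2/\pi}\,\|u-u'\|$, we have $\ell\le\sqrt{2\pi}\,\varepsilon$. By (G2) and $\varepsilon\le1$,
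$$\mathbb Eh(g)^2\le\mathbb E\big[h(g)^2e^{h(g)}\big]\le C\varepsilon^2. \tag{8}$$
Since $0\in W$, we also have $\|R(y)\|\le\ell$ and $|\langle R(y),y\rangle|\le h(y)$. Write $f_j=(\operatorname{div}R-j+1)_+$.

### Proof of Lemma 3

Where $R$ is differentiable, put $Q=\nabla R$ and $\Delta=\operatorname{tr}Q$. Firm nonexpansiveness gives $\|Qx\|^2\le\langle Qx,x\rangle$ for all $x$. Summing over an orthonormal basis shows that
$$\operatorname{tr}(Q^2)\le\|Q\|_F^2\le\Delta .$$
The symmetric part $S$ of $Q$ is positive semidefinite, so also $\operatorname{tr}(Q^2)\le\|S\|_F^2\le\Delta^2$.

Thus $E=\Delta^2-\operatorname{tr}(Q^2)$ satisfies $E\ge\max\{0,\Delta^2-\Delta\}$. It follows that
$$f_2^2\le E,\qquad f_1^2=\Delta^2\le E+\Delta .$$
By (G1), $\mathbb E\Delta=\mathbb E\langle R,g\rangle\le2\varepsilon$. It remains to show that $\mathbb EE\le C\varepsilon^2$.

The second identity in (G1), together with $\Delta\ge0$, gives
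$$\mathbb EE=\mathbb E\big[2\Delta\langle R,g\rangle-\langle R,g\rangle^2+\|R\|^2\big]\le2\,\mathbb E[\Delta h]+\ell^2 .$$
The first identity, applied to $U=hR$, gives
$$\mathbb E[\Delta h]=\mathbb E\big[h\langle R,g\rangle-\langle\nabla h,R\rangle\big]\le\mathbb Eh^2+\ell^2 .$$
Now (8) finishes the proof. $\square$

### Proof of Theorem 2

Dividing $F$ and $b$ by $\sigma$ multiplies $\kappa_j$ by $\sigma$, so we may take $\sigma=1$. After a translation, $0\in\mathcal Z$. Set
$$A=2000,\qquad\theta=A/t,\qquad W=\theta\mathcal Z,\qquad\varepsilon=\omega(W)=A\omega/t .$$
We must prove $\mathbb P(\kappa_j>t)\le C\varepsilon^j$, and we may assume $\varepsilon\le1$.

By Minty's theorem [15], every $y\in\mathbb R^d$ has a unique representation $y=\theta z+v$ with $v\in T^0(z)$. Define $R(y)=\theta z$ and $B(y)=v=y-R(y)$. Both maps are firmly nonexpansive, and $R$ takes values in $W$.

**Step 1: a large constant gives a nearly flat disc.** Suppose $\kappa_j(b)>t$. Choose $z^*$ and $(z_i,v_i)$, $1\le i\le j$, whose ratio in the definition of $\kappa_j$ exceeds $t$. Put
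$$y=b+\theta z^*,\qquad a_i=\theta(z_i-z^*),\qquad r=\min_{1\le i\le j}\|a_i\|,\qquad a_0=v_0=0 .$$
Then $B(y)=b$, $R(y)=\theta z^*$, $0<r\le\ell$ and $\|v_i\|\le r/A$.

Let $\mathcal L$ be the $j$-dimensional span of the $a_i$. Consider the segment or rhombus
$$\mathcal Q=\Big\{\sum_{i=1}^jx_i\frac{a_i}{\|a_i\|}:\ 0\le x_i\le\frac r2\Big\}.$$
Its center $m$ has $\|m\|\le r/2$. It contains the ball of radius $r/5$ about $m$ in $\mathcal L$. For $j=2$ this follows from the angle condition, since $\frac14\sin60^\circ>\frac15$.

Every $a\in\mathcal Q$ is a convex combination $\sum_{i=0}^jc_ia_i$ with $c_i=x_i/\|a_i\|$ for $i\ge1$. In particular $R(y)+a\in W$. With $\bar v=\sum_ic_iv_i$, we have
$$\|\bar v\|\le r/A,\qquad\sum_ic_i\langle a_i,v_i\rangle\le r^2/A .$$

Fix $u\in\mathbb R^d$ and write $R(y+m+u)=R(y)+m+\varrho$. Then $B(y+m+u)=b+u-\varrho$. Since $b+v_i\in T^0(z_i)$ and $b\in T^0(z^*)$, monotonicity gives
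$$\langle m+\varrho-a_i,\;u-\varrho-v_i\rangle\ge0\qquad(0\le i\le j).$$
Let $a=m+a'$ with $a'\in\mathcal L$ and $\|a'\|\le r/5$. Averaging these inequalities with the weights $c_i$ gives
$$\langle\varrho-a',u\rangle\ge\|\varrho\|^2-\langle\varrho,a'-\bar v\rangle+\langle m,\bar v\rangle-\sum_ic_i\langle a_i,v_i\rangle .$$
The first two terms on the right sum to at least $-\frac14\|a'-\bar v\|^2\ge-\frac14\|a'\|^2-r^2/(2A)$. Therefore
$$\langle\varrho-a',u\rangle\ge-\tfrac14\|a'\|^2-2r^2/A. \tag{9}$$
Moreover, $\varrho-a'=R(y+m+u)-(R(y)+a)$ is a difference of two points of $W$. Hence
$$|\langle\varrho-a',y\rangle|\le h(y). \tag{10}$$

**Step 2: the disc forces a large average divergence.** Suppose also that $h(y)\le1/10$. Let $s=r/10<1$, and let $g_{\mathcal L}$ be the projection of $g$ onto $\mathcal L$. In (9), choose
$$u=sg-\big(1-\sqrt{1-s^2}\big)y,\qquad a'=\frac{2s\,g_{\mathcal L}}{\max\{1,\|g_{\mathcal L}\|\}} .$$
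Using (10) and $1-\sqrt{1-s^2}\le s^2$, we obtain
$$\begin{aligned}s\langle\varrho,g\rangle&\ge s\langle a',g\rangle-\tfrac14\|a'\|^2-2r^2/A-s^2h(y)\\&\ge s^2\Big(\|g_{\mathcal L}\|^2-(\|g_{\mathcal L}\|-1)_+^2-\tfrac15\Big).\end{aligned}$$
Here $\mathbb E\|g_{\mathcal L}\|^2=j$, and for $j\le2$,
$$\mathbb E(\|g_{\mathcal L}\|-1)_+^2\le\int_1^\infty2(x-1)e^{-x^2/2}\,dx=0.417\ldots<\tfrac12 .$$

Let $X=y+m+u=\sqrt{1-s^2}\,y+m+sg$. By (G1), $\mathbb E\langle\varrho,g\rangle=s\,\mathbb E\operatorname{div}R(X)$. Thus $\mathbb E\operatorname{div}R(X)\ge j-\frac7{10}$, and so $\mathbb Ef_j(X)\ge\frac14$.

We remove the shift $m$ by a change of density. Since $\|m\|/s\le5$, Hölder's inequality with exponents $3/2$ and $3$ gives
$$\tfrac14\le\mathbb E\Big[f_j\big(\sqrt{1-s^2}\,y+sg\big)\,e^{\langle m,g\rangle/s-\|m\|^2/(2s^2)}\Big]\le e^{25}\big(P_s(f_j^{3/2})(y)\big)^{2/3}.$$

**Step 3: this is rare.** Put $c_0=(e^{-25}/4)^{3/2}$ and
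$$\Omega=\{y:h(y)>1/10\}\cup\Big\{y:\sup_{0<s<1}P_s(f_j^{3/2})(y)\ge c_0\Big\}.$$
Steps 1 and 2 show that $\{b:\kappa_j(b)>t\}\subset B(\Omega)$. The set on the left is measurable, because it is the projection of a countable union of compact sets. Markov's inequality, (8), (G3) and Lemma 3 give
$$\mathcal N(\Omega)\le C\varepsilon^2+C\,\mathbb Ef_j(g)^2\le C\varepsilon^j .$$

Since $B$ is $1$-Lipschitz, $|\det\nabla B|\le1$ almost everywhere. Also $\varphi(B(y))\le\varphi(y)e^{\langle y,R(y)\rangle}\le\varphi(y)e^{h(y)}$. The area formula and (8) now give
$$\mathcal N(B(\Omega))\le\int_\Omega\varphi(y)e^{h(y)}\,dy\le e\,\mathcal N(\Omega)+\mathbb E\big[h(g)^2e^{h(g)}\big]\le C\varepsilon^j.\qquad\square$$

## C ANALYSIS OF INCREASING ITERATE AVERAGING

### Proof of Lemma 4

Let $S=\sum_{k<K}(\lambda_k-\lambda_{k-1})\phi_k$. By (2), $\phi_k$ is nonincreasing. Hence $\lambda_k\phi_k\le S$ for $k<K$, and $\lambda_{K-1}\phi_K\le S$.

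By monotonicity and (1), $2\tau\Lambda$ times the gap of the average is at most
$$\max_{z\in\mathcal Z}\sum_{k<K}\lambda_k\big(\Phi_k(z)-\Phi_{k+1}(z)\big)-\sum_{k<K}\lambda_kr_k+\max_{z\in\mathcal Z}\sum_{k<K}\lambda_km_k(z).$$
The middle term has nonpositive expectation.

For the first term, put $\psi_k(z)=\Phi_k(z)-(2-p)\|z^*-z\|^2$. For $z\in\mathcal Z$,
$$|\psi_k(z)|\le2D\big((1-p)\|z_k-z^*\|+\|w_k-z^*\|\big)\le2D\sqrt{2\Phi_k(z^*)}.$$
Summation by parts turns the sum into $\sum_{k<K}(\lambda_k-\lambda_{k-1})\psi_k(z)-\lambda_{K-1}\psi_K(z)$. Its expected maximum is therefore at most $4\sqrt2\,DS$.

For the last term, write $m_k(z)=m_k(z^*)+\langle\nabla m_k,z-z^*\rangle$. The vectors $\nabla m_k$ are martingale differences, so the expected maximum is at most $D(\sum_k\lambda_k^2\,\mathbb E\|\nabla m_k\|^2)^{1/2}$. By Lemma 5 and (2),
$$\begin{aligned}\sum_{k<K}\lambda_k^2\,\mathbb E\|\nabla m_k\|^2&\le\frac{12}{1-\gamma}\sum_{k<K}\lambda_k^2(\phi_k^2-\phi_{k+1}^2)\\&\le\frac{12}{1-\gamma}\sum_{k<K}(\lambda_k^2-\lambda_{k-1}^2)\phi_k^2\le\frac{24\,S^2}{1-\gamma}.\end{aligned}$$
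The last step uses $(\lambda_k+\lambda_{k-1})\phi_k\le2S$. Adding the three bounds proves the lemma. $\square$

### Proof of Theorem 3

By Theorem 2, $\kappa_1(b)<\infty$ almost surely. Condition on such a $b$, write $M=M(b)\ge1$, and take $\lambda_k=(k+1)^q$ for $k\ge0$. Theorem 1 gives $\phi_k\le CDe^{-ck/M}$. For $q>0$,
$$\sum_{k<K}(\lambda_k-\lambda_{k-1})\phi_k\le CD\int_0^Kqx^{q-1}e^{-cx/M}\,dx\le CD\min\{K,M\}^q .$$
For $q=0$ the sum is $\phi_0\le\sqrt2D$, so the final bound holds as well. Since $\Lambda\ge K^{q+1}/(q+1)$, Lemma 4 gives
$$\mathbb E\big[\mathrm{Gap}(z^K)\mid b\big]\le\frac{CD^2}{\tau K}\min\Big\{1,\frac{M(b)}K\Big\}^q. \tag{11}$$

Next we bound the tail of $M(b)$. For $t\ge3/p$, Theorem 2 gives
$$\begin{aligned}\mathbb P(M(b)>t)&\le\mathbb P\Big(\kappa_1>\frac{t\sqrt p}{3L}\Big)+\mathbb P\Big(\kappa_2>\frac{\sqrt{t/3}}{L}\Big)\\&\le\frac Ct\Big(\frac{L\omega}{\sigma\sqrt p}+\frac{L^2\omega^2}{\sigma^2}\Big)\le\frac{C\bar M}{t}.\end{aligned}$$
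For $t<3/p$ the final bound is trivial. Hence, for $q>0$,
$$\mathbb E\min\Big\{1,\frac{M(b)}K\Big\}^q=\int_0^1qx^{q-1}\,\mathbb P(M(b)>Kx)\,dx\le C\int_0^1x^{q-1}\min\Big\{1,\frac{\mu_K}x\Big\}\,dx. \tag{12}$$
The last integral is at most $C\mu_K^q$ for $q<1$. It equals $\mu_K\log(e/\mu_K)$ for $q=1$, and it is at most $C\mu_K$ for $q>1$. Combining this with (11) and $\tau=\gamma\sqrt p/L$ proves the theorem. $\square$

### Proof of Corollary 1

Theorem 3 bounds the expected gap by $C\sqrt N LD^2\bar M/K^2$, and $\sqrt{\bar M}\le\sqrt N+L\omega/\sigma$. The expected cost of $K$ iterations is $O(N+K)$. Solving for $K$ gives the claim. $\square$

### Proof of Corollary 2

We use the following result of [9]. For a monotone $L$-Lipschitz operator on $\mathcal Z$ and any solution $z^*$, EG with stepsize $\gamma/L$ satisfies
$$\mathrm{Gap}(z_n)\le CLD\|z_0-z^*\|/\sqrt n .$$
Apply it to the run that starts at $z_{\lfloor K/2\rfloor}$, and use Theorem 1. This gives
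$$\mathrm{Gap}(z_K)\le\frac{CLD^2}{\sqrt K}e^{-cK/M(b)}\le\frac{CLD^2}{\sqrt K}\min\Big\{1,\frac{M(b)}K\Big\}^2 .$$
Now use (12) with $q=2$. $\square$

### Proof of Corollary 3

Adding multiples of $\mathbf 1$ to either block of the operator changes neither the projections onto the simplices nor the gap. We may therefore replace $(\tilde Ay,-\tilde A^\top x)$ by
$$\Big(P\tilde APy+\tfrac1nPA\mathbf 1,\ -P\tilde A^\top Px-\tfrac1nPA^\top\mathbf 1\Big)+\tfrac\sigma n\big(PG\mathbf 1,\ -PG^\top\mathbf 1\big).$$
The variables $PGP$, $PG\mathbf 1$ and $PG^\top\mathbf 1$ are jointly Gaussian and uncorrelated, hence independent.

Condition on $PGP$. The first summand is then a fixed monotone operator with Lipschitz constant $L=\|P\tilde AP\|_2$. Up to multiples of $\mathbf 1$, the second is an isotropic Gaussian tilt of size $\sigma/\sqrt n$. Here $D=2$ and $\omega\le2\sqrt{2\log n}$. So Theorem 3 bounds the conditional expected gap by
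$$C\big(L+L^3n\log n/\sigma^2\big)/K^2 .$$
Finally, $L\le\|A\|_2+\sigma\|G\|_2$ and $\mathbb E\|G\|_2^3\le Cn^{3/2}$. $\square$

## D PROOFS OF THE LOWER BOUNDS

We identify $\mathbb R^2$ with $\mathbb C$ and put $\delta=1/(8\sqrt K)$.

**A slow rotation.** Let $\zeta$ be $i\delta$ or $\delta^2+i\delta$. Run unconstrained EG from $x_0=1$ on the operator $x\mapsto\zeta x-b_x$, where $|b_x|\le\delta/8$. The zero $x^*=b_x/\zeta$ has $|x^*|\le1/8$, and
$$x_{k+1/2}-x^*=(1-\tau\zeta)(x_k-x^*),\qquad x_{k+1}-x^*=(1-\tau\zeta+\tau^2\zeta^2)(x_k-x^*).$$
Both multipliers have modulus in $[1-3\delta^2,1+3\delta^2]$, and $3\delta^2K=3/64$. So every iterate and half-iterate $x$ up to $x_K$ satisfies
$$|x-x^*|\ge0.8,\qquad0.7\le|x|\le1.4. \tag{13}$$
A feasible set containing the disc $\{|x|\le2\}$ therefore leaves this trajectory unchanged. For a Gaussian tilt,
$$\mathbb P(|b_x|\le\delta/8)=1-e^{-\delta^2/(128\sigma^2)}\ge c\min\Big\{1,\frac1{\sigma^2K}\Big\}. \tag{14}$$

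### Proof of Theorem 4

**(a)** Let $\mathcal Z=\{|x|\le2\}\times[-3,3]$ and $z_0=(1,0)$. Define $\psi(x)=\min\{1,(2-4|x|)_+\}$. This function is $4$-Lipschitz, equals $1$ for $|x|\le1/4$, and vanishes for $|x|\ge1/2$. Consider the two operators
$$F_\pm(x,u)=\Big((\delta^2+i\delta)x,\ \frac u2\mp\frac\delta4\psi(x)\Big).$$
Their Lipschitz constants are at most $\frac12+\delta\le1$. They are monotone, because
$$\langle F_\pm(z)-F_\pm(z'),z-z'\rangle\ge\delta^2|x-x'|^2+\tfrac12|u-u'|^2-\delta|x-x'|\,|u-u'|\ge0 .$$

Write $b=(b_x,b_u)$, and let $\mathcal E$ be the event that $|b_x|\le\delta/8$ and $|b_u|\le1$. On $\mathcal E$, the $x$-coordinate follows the slow rotation. By (13), $\psi$ vanishes at every point that EG visits. So the two instances give the same trajectory and the same operator values. With the same internal randomness, the rule returns the same point $\hat z=(\hat x,\hat u)$ on both.

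The test point $z_\pm=(x^*,\,2b_u\pm\delta/4)$ lies in $\mathcal Z$, and $F_\pm(z_\pm)-b=(0,\mp\delta/8)$. Hence
$$\mathrm{Gap}_\pm(\hat z)\ge\frac{\delta^2}{32}\mp\frac\delta8(\hat u-2b_u).$$
Adding the two inequalities gives
$$\mathrm{Gap}_+(\hat z)+\mathrm{Gap}_-(\hat z)\ge\frac{\delta^2}{16}\qquad\text{on }\mathcal E. \tag{15}$$
Gaps are nonnegative, so one of the instances has expected gap at least $\mathbb P(\mathcal E)\,\delta^2/32$. Since $\sigma\le1$, we have $\mathbb P(|b_u|\le1)\ge1/2$. Independence and (14) finish the proof.

**(b)** Take $F(x)=i\delta x$ on $[-2,2]^2$. This is the operator of a bilinear game. Since $F$ is skew,
$$\mathrm{Gap}(x)=\max_{z}\langle F^b(x),x-z\rangle .$$
Suppose $|b|\le\delta/8$. By (13), $|F^b(x_K)|\ge0.8\,\delta$, and the square contains the disc of radius $0.6$ about $x_K$. Hence $\mathrm{Gap}(x_K)\ge0.48\,\delta$. Now apply (14).

**(c)** Take $F=0$ on $[-1,1]$ and $z_0=0$. The iterates have the sign of $b$, and $|z_{k+1/2}|=\min\{1,\tau|b|(k+1)\}$. Therefore
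$$\mathrm{Gap}(z^K)=|b|\,\frac{\sum_{l=1}^Kl^q(1-\tau|b|l)_+}{\sum_{l=1}^Kl^q}.$$
Suppose $1/K\le|b|\le1/2$, and let $n=\lfloor1/(2|b|)\rfloor$. Then $1/(4|b|)\le n\le K$, and $1-\tau|b|l\ge1/2$ for all $l\le n$. This gives $\mathrm{Gap}(z^K)\ge c|b|^{-q}K^{-1-q}$.

For fixed $\sigma$, the density of $b$ is bounded below on $[-1/2,1/2]$. Integrating over $1/K\le|b|\le1/2$ gives both claims. $\square$

### Proof of Proposition 1

Use the instances from part (a) with $b=0$. By (15), one of them has expected gap at least $\delta^2/32=1/(2048K)$.

It remains to bound $\kappa_1$. The point $z^*=(0,\pm\delta/2)$ is a solution. Let $(z,v)$ be a graph point, with $z=(x,u)$ and $v=(v_x,v_u)$.

Normal vectors to the disc are nonnegative multiples of $x$, so $|v_x|\ge\delta|x|$. At $|u|=3$, a nonzero normal vector has the same sign as the second component of $F_\pm$. So in all cases $|v_u|\ge|u/2\mp\delta\psi(x)/4|$. Since $1-\psi(x)\le4|x|$,
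$$|u\mp\delta/2|\le2|v_u|+2\delta|x|\le4\|v\| .$$
Thus $\|z-z^*\|\le(1/\delta+4)\|v\|\le12\sqrt K\,\|v\|$. In particular, the solution is unique and $\kappa_1\le12\sqrt K$. $\square$
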